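# L1-Depth Beyond the Monte Carlo Rate: Variance $O(1/t^2)$ from $t$ Samples and $t$ Random Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** L1-depth is a parameter-free, angle-based outlier factor whose direct evaluation on $n$ points in $\mathbb R^d$ takes $O(dn^2)$ time. Pham's SamDepth algorithm scores all points in $O(ndt)$ time using $t$ samples per point. It estimates the mean cosine of the angles at each point, and the variance of this estimate is bounded by $O(1/t)$.

In this work we reduce the variance to $O(1/t^2)$ by correcting the sample with $t$ random trees shared by all points. The resulting algorithm, *TreeDepth*, takes $O(nt(d+\log n))$ time on a real RAM, which is the order of SamDepth's cost when $d\ge\log n$. For any $n$ distinct points, it estimates each depth with mean squared error at most $3/t^2$. When $n>2d$, its variance bound is at most $18/t$ times that of SamDepth on every data set, and it needs no assumption on the signs of the cosines.

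Since outliers have small depth, we also study relative errors. With probability at least $1-1/n$, we approximate all $n$ depths within a factor $1\pm\epsilon$ in $O(\epsilon^{-1}n(d+\log n)\log^2 n)$ time. None of the bounds depends on the ratio between the largest and smallest distances in the data.

## 1 Introduction

Angle-based outlier detection, introduced by Kriegel et al. [10], regards a point as suspicious when the rest of the data is seen from it within a narrow range of directions. Its original outlier factors take cubic time to evaluate directly, and Pham and Pagh [15] gave a near-linear time approximation for one of them, the variance of angles. Pham [14] later connected the approach to the *L1-depth*, or spatial depth, of Vardi and Zhang [19] and Serfling [18]. This depth is one minus the length of the average unit vector from the other points to the assessed point, and it can be evaluated for all points in quadratic time.

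To go below quadratic time, Pham proposed *SamDepth*, which uses $t$ random points for each assessed point. The main theorem of [14] bounds the variance of its estimate $Z$ of the mean cosine $\mu$ of the angles at that point. If all cosines are nonnegative and $\sigma^2$ is their variance, it states that

$$
\mathbf{Var}[Z]\le(\sigma^2+\mu^2)\left(\frac1{t-1}-\frac1{n-2}\right).\tag{1}
$$

Signed cosines are treated there by a shift. This guarantee has two limitations.

- The error decreases as $t^{-1/2}$. Accuracy $\epsilon$ therefore costs $O(nd/\epsilon^2)$ time, and the recommended $t=\sqrt n$ gives error of order $n^{-1/4}$.
- The error is additive, whereas an outlier ranking compares the points whose depths are closest to zero.

The other guarantees for this problem that we know of have the same square-root rate. Gnettner et al. [7] bound the expected error of the depth of $t$ independent samples by $4\sqrt{\pi/t}$, uniformly over $\mathbb R^d$. Hertrich et al. [9] approximate sums of unit vectors, which arise as gradients of the energy distance, by sorting $r$ random projections. Their error bound is $O(\sqrt{d/r})$.

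Linear dependence on $1/\epsilon$ is known for a related problem, kernel density estimation. Phillips and Tai [16] obtained it for additive error by discrepancy methods. For smooth kernels and relative error, Backurs et al. [1] gave a data structure with $1/\epsilon^2$ dependence, and Charikar et al. [3] improved this to $1/\epsilon$. The structure in [3] answers online queries for nonnegative, positive definite radial kernels after polynomial-time preprocessing. Its query time has further factors polynomial in $d$ and in logarithms, including that of the aspect ratio. L1-depth instead involves a sum of vectors that cancel, and when all points are scored the preprocessing must be counted as well.

In this work we address both limitations. We construct a random tree that gives an unbiased estimate of every inverse distance, with relative variance exactly $3$, and that can be summed over all pairs in near-linear time. We use $r$ such trees to estimate the *error* of the sample. The variances of the two approximations then multiply, while their costs add. For $n$ distinct points, $2\le t\le n-1$ and $r\ge2$, Theorem 6 gives an unbiased estimate of $\mu$ with

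$$
\mathbf{Var}[Z]\le\frac9r\left(\sigma^2+\mu^2+\frac1{n-2}\right)\left(\frac1{t-1}-\frac1{n-2}\right),
$$

and an estimate of the depth with mean squared error at most $3/(rt)$. With $r=t$, root mean squared error $\epsilon$ at every point costs $O(n(d+\log n)/\epsilon)$ time in total. The estimator has to change for this to be possible, since reading only $t$ points cannot beat the rate $1/t$ when $t$ is a small fraction of $n$ (Proposition 7). Theorem 10 then gives *relative* error $\epsilon$ at all points simultaneously, with high probability, for an extra factor $O(\log^2n)$ in time.

Several ingredients come from earlier work. The correction has the form of the difference estimator of survey sampling [5]. Multiplying two errors is the principle behind multi-index Monte Carlo [8], and a related use of sampling on a residual gives the $1/\epsilon$ rate of Hutch++ [11]. Random features are combined with exactly evaluated kernel entries in [4]. Our trees are Mondrian partitions [17], whose use as random features is due to Balog et al. [2] and was extended to oblique cuts in [12]. Projecting to a low dimension before building a tree follows [1], and Section 5 uses the sorted projections of [9, 15]. Our contribution is an estimator built from these ideas that attains the improved rate for L1-depth, together with its additive and relative error analysis.

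## 2 Notation and Background

Let $\mathbb S\subset\mathbb R^d$ consist of $n\ge3$ distinct points, and put $N=n-1$. For $p\in\mathbb S$, let $P=\mathbb S\setminus\{p\}$ and $u_a=(p-a)/\|p-a\|$ for $a\in P$. We omit the dependence on $p$ when it is clear. Running times refer to a real RAM in which a square root, a uniform index, a Gaussian variable and an exponential variable each cost unit time.

**Definition 1** ([14, 19]). *The L1-depth of $p$ is*

$$
L1D(p)=1-\|m\|,\qquad\text{where}\quad m=\frac1N\sum_{a\in P}u_a .
$$

The cosine of the angle at $p$ between $a$ and $b$ is $\langle u_a,u_b\rangle$. Let $\mu$ and $\sigma^2$ be its mean and variance over the $N(N-1)$ ordered pairs of different points of $P$. Put $C=\frac1N\sum_{a\in P}u_au_a^\top$, so that $\operatorname{tr}C=1$. Separating the terms with $a=b$ gives

$$
\|m\|^2=\frac{1+(N-1)\mu}{N},\qquad
\operatorname{tr}C^2=\frac{N-1}{N}\left(\sigma^2+\mu^2+\frac1{N-1}\right).\tag{2}
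$$

The first identity is Lemma 3 of [14].

Our algorithms share one sample among all points. For $2\le t\le N$, a *shared sample of size $t$* is a uniformly random sequence $s_1,\dots,s_{t+1}$ of different points of $\mathbb S$. Let $S_p$ consist of the first $t$ of them that differ from $p$. Then $S_p$ is a uniform $t$-subset of $P$. Define

$$
w_a=\frac1N-\frac{\mathbf 1[a\in S_p]}{t}\quad(a\in P),\qquad
\phi=\frac{N-t}{t(N-1)}\le\frac1t .
$$

The weights sum to zero, and $\sum_aw_ay_a$ is the population mean of $y$ minus its sample mean. As $p$ varies, these weights are restrictions of just *two* weight vectors on $\mathbb S$. Indeed, $S_p=\{s_1,\dots,s_t\}$ if $p$ is outside this set, and $S_p=\{s_1,\dots,s_{t+1}\}\setminus\{p\}$ otherwise.

**Lemma 2.** *Let $(y_a)_{a\in P}$ be square-integrable real random variables, jointly independent of the sample. They may depend on one another. Then*

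$$
\mathbf E\sum_{a\in P}w_ay_a=0,\qquad
\mathbf E\Big(\sum_{a\in P}w_ay_a\Big)^2\le\frac\phi N\sum_{a\in P}\mathbf E\,y_a^2 .
$$

*Proof.* Condition on the $y_a$, and let $\bar y$ be their mean. The mean of a sample drawn without replacement is unbiased and has variance $\frac\phi N\sum_a(y_a-\bar y)^2$ [5, Chap. 2]. This is at most $\frac\phi N\sum_ay_a^2$. Now take expectations. □

## 3 Random Trees and Their Relationship with Inverse Distances

The only obstacle to summing the vectors $(p-a)/\|p-a\|$ quickly is their denominator. This section replaces the inverse distance by a random quantity that can be read from a tree.

### 3.1 Separation Time as an Estimate of Inverse Distance

**Definition 3.** *For $i=1,2,3$, let $h_i=\sqrt{2W_i}\,g_i$, where $g_i$ is a standard Gaussian vector and $W_i$ is exponential with mean $1$, all independent. On line $i$, sort the projections $\langle h_i,a\rangle$, $a\in\mathbb S$. Give every gap between consecutive projections an independent exponential time whose rate is the length of the gap. The **separation time** $\tau(p,a)$ is the smallest time of a gap that lies between $p$ and $a$ on one of the three lines.*

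Almost surely, the projections on each line are distinct and so are all the times.

**Lemma 4.** *For $p\ne a$, the variable $2\|p-a\|\,\tau(p,a)$ has mean $1$ and variance $3$.*

*Proof.* Put $x=p-a$. The characteristic function of $\langle h_i,x\rangle$ at $s$ is

$$
\mathbf E\,e^{-W_is^2\|x\|^2}=\frac1{1+s^2\|x\|^2}.
$$

Hence $\langle h_i,x\rangle$ has a Laplace distribution, and $|\langle h_i,x\rangle|$ is exponential with mean $\|x\|$. The gaps between $p$ and $a$ on line $i$ have total length $|\langle h_i,x\rangle|$. Therefore, for $s\ge0$,

$$
\mathbf{Pr}[\tau(p,a)>s]=\prod_{i=1}^3\mathbf E\,e^{-s|\langle h_i,x\rangle|}=(1+s\|x\|)^{-3}.
$$

Integrating this tail gives

$$
\mathbf E\,\tau=\int_0^\infty\frac{ds}{(1+s\|x\|)^3}=\frac1{2\|x\|},\qquad
\mathbf E\,\tau^2=\int_0^\infty\frac{2s\,ds}{(1+s\|x\|)^3}=\frac1{\|x\|^2}.
$$

Thus $2\|x\|\tau$ has mean $1$ and second moment $4$. □

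### 3.2 Summing over All Pairs

**Lemma 5.** *For any real weights $(\omega_a)_{a\in\mathbb S}$, we can draw $\tau$ and compute all $n$ vectors*

$$
F(p)=\sum_{a\ne p}\omega_a\,\tau(p,a)\,(p-a)
$$

*in $O(n(d+\log n))$ time. Each further weight vector costs $O(nd)$ time.*

*Proof.* Projecting the points, sorting the lines and sorting the $3(n-1)$ times take $O(n(d+\log n))$ time. We next build a binary tree with leaf set $\mathbb S$ in which the lowest common ancestor of $p$ and $a$ has label $\tau(p,a)$. We use the smaller-half technique of partition refinement [13].

Process the gaps in increasing order of time. On each line, the processed gaps divide the points into *runs*. We maintain the partition of $\mathbb S$ in which two points share a class exactly when they share a run on all three lines. The classes are the leaves of the current tree, and initially there is one class.

A new gap divides one run into two. Walking away from the gap alternately in both directions finds a smallest side $X$ in $O(|X|)$ time. Every class lies inside the old run or is disjoint from it. So the partition is updated by splitting each class $B$ with $\emptyset\ne B\cap X\ne B$ into $B\cap X$ and $B\setminus X$. We make these the children of $B$ and label $B$ with the time of the gap.

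Store each class as a doubly linked list with its size, and keep a pointer from each point to its class. The update then takes $O(|X|)$ time, because $B\setminus X$ can inherit the record of $B$. Whenever a point belongs to $X$, its run on that line shrinks by at least half. Hence the sizes of the sets $X$ sum to at most $3n\log_2n$. In the end all classes are singletons. Two points were split by the first gap between them, so the labels are as required.

The tree has $2n-1$ nodes. In one upward pass, compute at each node $x$

$$
U(x)=\sum_{\text{leaves }a\text{ below }x}\omega_a\,(1,a)\in\mathbb R^{d+1},
$$

where a leaf counts as lying below itself. In one downward pass, starting from $D(\text{root})=0$, compute

$$
D(x)=D(\operatorname{parent}x)+\operatorname{label}(\operatorname{parent}x)\,U(\operatorname{sibling}x).
$$

The subtrees at the siblings along the path to a leaf $p$ partition $\mathbb S\setminus\{p\}$. Therefore $D(p)=\sum_{a\ne p}\omega_a\tau(p,a)(1,a)$. Writing $D(p)=(b_0,b)$, we obtain $F(p)=b_0p-b$. Both passes take $O(nd)$ time, whatever the height of the tree. □

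## 4 Sampling Algorithms for L1-Depth

The sample mean $\frac1t\sum_{a\in S_p}u_a$ misses $m$ by exactly $\sum_aw_au_a$. Algorithm 1 estimates this missing term with the trees and adds it back.

**Algorithm 1.** TreeDepth $(t,r)$

> **Input:** A data set $\mathbb S$ and a set $Q\subseteq\mathbb S$ of points to be scored
> **Output:** A vector $\hat m(p)$ and an estimate $\hat L(p)$ of $L1D(p)$ for each $p\in Q$
>
> 1. Draw a shared sample of size $t$.
> 2. Independently, draw $r$ independent separation times $\tau_1,\dots,\tau_r$.
> 3. Apply Lemma 5 to each $\tau_j$ and each of the two weight vectors, and compute
> $$\hat m(p)=\frac1t\sum_{a\in S_p}u_a+\frac2r\sum_{j=1}^r\sum_{a\in P}w_a\,\tau_j(p,a)\,(p-a).$$
> 4. Output $\hat m(p)$ and $\hat L(p)=1-\|\hat m(p)\|$.

To estimate the mean cosine, we take the outputs $\hat m,\hat m'$ of two independent runs and set

$$
Z=\frac{N\langle\hat m,\hat m'\rangle-1}{N-1}.
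$$

**Theoretical Analysis:** The following theorem is our main result.

**Theorem 6.** *Let $\mathbb S$ be any set of $n\ge3$ distinct points in $\mathbb R^d$, let $2\le t\le n-1$, and let $r\ge2$. TreeDepth takes $O(|Q|dt+rn(d+\log n))$ time, and the following hold for every $p\in Q$.*

*(a) The vector $\hat m$ is unbiased for $m$, and*

$$
\mathbf E\big(\hat L(p)-L1D(p)\big)^2\le\mathbf E\|\hat m-m\|^2\le\frac{3\phi}{r}\le\frac3{rt}.
$$

*(b) The estimate $Z$ is unbiased for $\mu$, and*

$$
\mathbf{Var}[Z]\le\frac9r\left(\sigma^2+\mu^2+\frac1{n-2}\right)\left(\frac1{t-1}-\frac1{n-2}\right).
$$

*If $n>2d$, this bound is at most $18/r$ times the right-hand side of (1).*

*Proof.* The first sum in step 3 costs $O(dt)$ per point. The second costs $O(rn(d+\log n))$ for all points together, by Lemma 5.

(a) Put

$$
\rho_a=\frac2r\sum_{j=1}^r\|p-a\|\,\tau_j(p,a)-1 .
$$

These variables are jointly independent of the sample, and $\mathbf E\rho_a^2=3/r$ by Lemma 4. Subtracting $m=\frac1t\sum_{a\in S_p}u_a+\sum_aw_au_a$ from the formula in step 3 gives

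$$
\hat m-m=\sum_{a\in P}w_a\,\rho_a\,u_a .\tag{3}
$$

For a fixed $z\in\mathbb R^d$, apply Lemma 2 with $y_a=\rho_a\langle z,u_a\rangle$. It shows that $\mathbf E\langle z,\hat m-m\rangle=0$ and

$$
\mathbf E\langle z,\hat m-m\rangle^2\le\frac\phi N\sum_{a\in P}\frac3r\langle z,u_a\rangle^2=\frac{3\phi}r\,z^\top Cz .
$$

Thus $\hat m$ is unbiased, and its covariance matrix $\Sigma$ satisfies

$$
0\preceq\Sigma\preceq VC,\qquad V=3\phi/r.\tag{4}
$$

Taking traces gives $\mathbf E\|\hat m-m\|^2\le V$. The triangle inequality gives $|\hat L(p)-L1D(p)|\le\|\hat m-m\|$.

(b) By independence, $\mathbf E\langle\hat m,\hat m'\rangle=\|m\|^2$, so $\mathbf EZ=\mu$ by (2). Also

$$
\mathbf{Var}\langle\hat m,\hat m'\rangle=\operatorname{tr}\big[(mm^\top+\Sigma)^2\big]-\|m\|^4=2\,m^\top\Sigma m+\operatorname{tr}\Sigma^2 .
$$

We have $mm^\top\preceq C$, since the difference is the covariance matrix of the vectors $u_a$. The trace of a product of two positive semidefinite matrices is monotone in each factor. Hence (4) yields $m^\top\Sigma m\le V\operatorname{tr}C^2$ and $\operatorname{tr}\Sigma^2\le V^2\operatorname{tr}C^2$. Since $V\le3/4$, the second identity in (2) gives

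$$
\mathbf{Var}[Z]\le\Big(\frac N{N-1}\Big)^2\,3V\operatorname{tr}C^2
=\frac9r\cdot\frac{N\phi}{N-1}\left(\sigma^2+\mu^2+\frac1{n-2}\right).
$$

The stated bound follows because $t\le N$ implies

$$
\frac{N\phi}{N-1}\le\frac{t\phi}{t-1}=\frac1{t-1}-\frac1{n-2}.
$$

Finally, suppose that $n>2d$. Then $\operatorname{tr}C^2\ge(\operatorname{tr}C)^2/d\ge2/N$. By (2), this means $\sigma^2+\mu^2\ge1/(n-2)$, which proves the last claim. □

**Discussion:** Identity (3) explains the improvement. Each error term contains both a sampling error $w_a$ and a tree error $\rho_a$. The $\rho_a$ can be strongly correlated, since all points use the same trees, but Lemma 2 needs only their individual second moments. Like SamDepth, the algorithm is exact when $t=n-1$.

The trees use every data point, and their cost is spread over the $n$ scores. The next proposition, a standard two-point argument, shows that no estimator based on the sample alone has a comparable guarantee.

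**Proposition 7.** *Let $t\ge1$ and $N\ge2560\,t$. Consider a randomized algorithm that is given $p$ and estimates $L1D(p)$ after reading at most $t$ other points, possibly chosen adaptively. On some data set with $d=1$, its mean squared error exceeds $1/(2560\,t)$.*

*Proof.* Put $\gamma=1/(8\sqrt t)$ and let $q\in\{1/4,\,1/4+\gamma\}$. Take $p=0$. Independently for $i=1,\dots,N$, let the $i$-th point be $-i$ with probability $q$ and $i$ otherwise. If $K$ points are negative, then $L1D(p)=1-|1-2K/N|$. By Chebyshev's inequality, $|K/N-q|<\gamma/4$ except with probability $256t/N\le1/10$. In that case $|L1D(p)-2q|<\gamma/2$.

Suppose that the mean squared error is at most $\gamma^2/40=1/(2560t)$ on every input. By Markov's inequality, the output is less than $\gamma/2$ away from $L1D(p)$ with probability at least $9/10$. It is therefore less than $\gamma$ away from $2q$ with probability at least $4/5$. So its distributions under the two values of $q$ have total variation distance at least $3/5$.

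On the other hand, the algorithm observes at most $t$ independent signs. The Kullback–Leibler divergence between their two laws is at most $t\gamma^2/(\frac14\cdot\frac34)=1/12$. Pinsker's inequality bounds the total variation distance by $\sqrt{1/24}<3/5$, a contradiction. □

**Parameter Setting:** Taking $r=t=\lceil\sqrt n\rceil$ leaves no parameter to tune. For $d\ge\log n$, all points are then scored in $O(dn^{3/2})$ time, as with SamDepth. The root mean squared error is at most $\sqrt{3/n}$, whereas by Proposition 7 that of SamDepth is $\Omega(n^{-1/4})$ in the worst case.

## 5 Relative Approximation Errors

A point of depth about $\delta$ needs additive error $\epsilon\delta$, for which Theorem 6 would require $rt$ of order $(\epsilon\delta)^{-2}$. This section makes two savings. Only $O(\delta n)$ points have such small depth, and for them a second estimator has a variance that is smaller by a factor of order $\delta$.

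### 5.1 The Number of Shallow Points

**Lemma 8.** *For $\delta\ge1/n$, at most $12\delta n$ points of $\mathbb S$ have L1-depth at most $\delta$.*

*Proof.* Let $Q$ be the set of these points and $k=|Q|$. We may assume that $k\ge3$. The cosines of the angles of a triangle, possibly degenerate, sum to at most $3/2$. To see this, expand the squared norm of the sum of the three unit vectors along its cyclically oriented sides. Consequently,

$$
\sum_{p\in Q}\Big\|\sum_{a\in Q\setminus\{p\}}\frac{p-a}{\|p-a\|}\Big\|^2\le k(k-1)+3\binom k3=\frac{k^2(k-1)}2 .
$$

For some $p\in Q$, the inner sum therefore has norm at most $\sqrt{k(k-1)/2}\le\frac{\sqrt3}2(k-1)$. The points outside $Q$ add at most $n-k$ to this norm. Hence

$$
N\delta\ge N\cdot L1D(p)\ge\Big(1-\frac{\sqrt3}2\Big)(k-1)\ge\frac{k-1}8\ge\frac k{12}.\qquad\square
$$

### 5.2 An Estimator for a Given Direction

For a unit vector $v$, put $f_p(v)=1-\langle v,m\rangle$. The minimum of $f_p$ is $L1D(p)$, attained in the direction of $m$ when $m\neq0$. To estimate $f_p(v)$, draw a shared sample of size $t$ and, independently, $r$ independent standard Gaussian vectors $g_1,\dots,g_r$. Define

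$$
H(x)=\sqrt{\frac\pi2}\,\frac1r\sum_{j=1}^r\langle g_j,v\rangle\operatorname{sgn}\langle g_j,x\rangle,\qquad
Y=1-\frac1t\sum_{a\in S_p}\langle v,u_a\rangle-\sum_{a\in P}w_aH(p-a).\tag{5}
$$

**Lemma 9.** *For every fixed unit vector $v$,*

$$
\mathbf E\big(Y-f_p(v)\big)^2\le\frac{4\pi\phi}r\,f_p(v).
$$

*Given one unit vector for each $p\in Q$, all the corresponding estimates can be computed in $O(|Q|dt+rn(d+\log n))$ time.*

*Proof.* For a unit vector $u$, decomposing $v$ along $u$ and its orthogonal complement gives $\mathbf EH(u)=\langle v,u\rangle$. Since $H(p-a)=H(u_a)$ and $\sum_aw_a=0$,

$$
f_p(v)-Y=\sum_aw_a\big(H(u_a)-\langle v,u_a\rangle\big)=\sum_aw_ay_a,
$$

where $y_a=H(u_a)-H(v)-(\langle v,u_a\rangle-1)$. Each $y_a$ is an average of $r$ independent centered variables. If $\langle g,u_a\rangle$ and $\langle g,v\rangle$ have different signs, then $|\langle g,v\rangle|\le|\langle g,u_a-v\rangle|$. Thus

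$$
\mathbf E\,y_a^2\le\frac{\pi}{2r}\,\mathbf E\Big[\langle g,v\rangle^2\big(\operatorname{sgn}\langle g,u_a\rangle-\operatorname{sgn}\langle g,v\rangle\big)^2\Big]
\le\frac{2\pi}r\|u_a-v\|^2=\frac{4\pi}r\big(1-\langle v,u_a\rangle\big).
$$

The average of $1-\langle v,u_a\rangle$ over $P$ is $f_p(v)$, so Lemma 2 gives the error bound.

For each $g_j$, sort the projections of $\mathbb S$ and form the prefix sums of the two weight vectors. This gives $\sum_{a\in P}w_a\operatorname{sgn}\langle g_j,p-a\rangle$ in constant time per point. Each factor $\langle g_j,v\rangle$ costs $O(d)$, and the sum over $S_p$ costs $O(dt)$. □

### 5.3 Scoring All Points

Algorithm 2 works through the depth scales from large to small. At each scale, TreeDepth finds a nearly minimizing direction and (5) evaluates it.

**Algorithm 2.** RelDepth $(\epsilon)$

> **Input:** A data set $\mathbb S$ and $\epsilon\in(0,1]$
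> **Output:** An estimate $\tilde L(p)$ for every $p\in\mathbb S$
>
> 1. Set $Q=\mathbb S$, $\delta=1$ and $r=\lceil200/\epsilon\rceil$. Let $J$ be the least odd integer with $J\ge24\ln n$.
> 2. While $\delta\ge1/n$:
>    - (i) Stop with failure if $|Q|>12\delta n$. Set $t=\min\{N,\lceil200/(\epsilon\delta)\rceil\}$.
>    - (ii) Perform $J$ independent trials. In each, run TreeDepth$(t,r)$ on $Q$ and put $v_p=\hat m(p)/\|\hat m(p)\|$, or any unit vector if $\hat m(p)=0$. Then compute (5) for each $p\in Q$ with $v=v_p$, using fresh randomness.
>    - (iii) Let $M(p)$ be the median of the $J$ values of $Y$. If $M(p)\ge3\delta/8$, output $\tilde L(p)=M(p)$ and remove $p$ from $Q$.
>    - (iv) Halve $\delta$.
> 3. Stop with failure if $|Q|>12$. Otherwise compute the remaining depths exactly.

**Theorem 10.** *For any $n\ge3$ distinct points in $\mathbb R^d$ and any $\epsilon\in(0,1]$, RelDepth takes $O(\epsilon^{-1}n(d+\log n)\log^2n)$ time. With probability at least $1-1/n$, it does not fail and*

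$$
|\tilde L(p)-L1D(p)|\le\epsilon\,L1D(p)\qquad\text{for all }p\in\mathbb S .
$$

*Proof.* The check in step 2(i) ensures that $|Q|t=O(n/\epsilon)$. By Theorem 6 and Lemma 9, one trial takes $O(\epsilon^{-1}n(d+\log n))$ time. There are $O(\log^2n)$ trials, and step 3 takes $O(nd)$ time.

*One trial.* Fix a scale $\delta$ and a point $p\in Q$ with $L:=L1D(p)\le\delta$. Put $\eta=\epsilon/200$. Either $t=N$ and $\phi=0$, or $\phi\le1/t\le\eta\delta$. In both cases $\phi/r\le\eta^2\delta$. By Theorem 6(a) and Markov's inequality, the error $e=\|\hat m-m\|$ satisfies $e^2\le24\eta^2\delta$ with probability at least $7/8$. We claim that on this event

$$
0\le f_p(v_p)-L=\|m\|-\langle v_p,m\rangle\le10\eta\delta.\tag{6}
$$

If $\delta=1$, this follows from $\langle v_p,m\rangle\ge\|\hat m\|-e\ge\|m\|-2e$ and $2\sqrt{24}<10$.

If $\delta\le1/2$, then $\|m\|\ge1/2>e$. The angle $\theta$ between $m$ and $\hat m$ is therefore acute, and $\|m\|\sin\theta\le e$. Hence

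$$
\|m\|(1-\cos\theta)\le\|m\|\sin^2\theta\le2e^2\le48\eta^2\delta\le10\eta\delta,
$$

which proves (6).

In particular, $f_p(v_p)\le2\delta$. Conditionally on such a $v_p$, Lemma 9 bounds the mean squared error of $Y$ by $8\pi\eta^2\delta^2$. With conditional probability at least $7/8$, we thus have $|Y-f_p(v_p)|\le8\sqrt\pi\,\eta\delta\le15\eta\delta$. Together with (6), this gives

$$
\mathbf{Pr}\big[\,|Y-L|\le\epsilon\delta/8\,\big]\ge3/4 .
$$

*All scales.* By Hoeffding's inequality, $|M(p)-L|\le\epsilon\delta/8$ except with probability $e^{-J/8}\le n^{-3}$. This holds conditionally on all earlier scales. There are at most $n(1+\log_2n)\le n^2$ pairs $(p,\delta)$. So with probability at least $1-1/n$, the inequality holds whenever a point with $L1D(p)\le\delta$ is processed at scale $\delta$. Assume that this event occurs.

We show by induction that every $p\in Q$ has $L1D(p)\le\delta$ at the start of each iteration and at the start of step 3. This is true for $\delta=1$. A point that stays in $Q$ has $L<3\delta/8+\delta/8=\delta/2$, which is the induction step. A point that is removed has $L\ge3\delta/8-\delta/8=\delta/4$, so its error is at most $\epsilon\delta/8\le\epsilon L$.

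By Lemma 8, the check in step 2(i) never fails. The points that reach step 3 have depth below $1/n$, so there are at most $12$ of them, and they are scored exactly. □

For $\epsilon<1$, on the event of Theorem 10 any two points whose depths differ by a factor greater than $(1+\epsilon)/(1-\epsilon)$ are ranked correctly, however small those depths are.

## 6 Conclusions

We have shown that $t$ shared random trees reduce the variance of sampling for L1-depth from $O(1/t)$ to $O(1/t^2)$. When all points are scored and $d\ge\log n$, the running time grows by only a constant factor. A second estimator, whose variance shrinks with the depth, gives relative error $\epsilon$ at all points with high probability, in time linear in $nd/\epsilon$ up to logarithmic factors.

Our results are theoretical, and we have not evaluated the algorithms experimentally. Proposition 7 concerns only algorithms that read few points, so it remains open whether the dependence on $1/\epsilon$ can be made sublinear in high dimensions.
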